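\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Vp}{V_{\circ}}
\newcommand{\Vr}{V_{\diamond}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\phiB}{\varphi_{\mathsf{B}}}
\newcommand{\BWC}{\mathsf{BWC}}
\newcommand{\BPT}{\mathsf{BPT}}
\newcommand{\BAS}{\mathsf{BAS}}
\newcommand{\PTIME}{\mathsf{PTIME}}
\newcommand{\NPcoNP}{\mathsf{NP}\cap\mathsf{coNP}}

\title{Window mean payoff with guarantees in Markov decision processes:
a short proof by optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

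\begin{abstract}
Window mean payoff evaluates an infinite run by its averages over short
stretches, whose length is either fixed or merely bounded. Gaba and Guha
studied how to maximise its expectation in a finite Markov decision process
while keeping it above a threshold surely, almost surely, or with a given
probability. They proved that the three decision problems are in $\PTIME$ for
a fixed window length given in unary, and in $\NPcoNP$ for bounded windows,
and they bounded the memory and randomisation that strategies need.

We give a simpler proof of these results, with the same bounds. Almost
surely, the payoff of a run is at most the worst-case value of each vertex
that it visits infinitely often. This turns the problem into one of optimal
stopping. Once the worst-case values are known, each guarantee is decided by
one linear program, with a variable for each vertex and at most one Lagrange
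multiplier. The proof uses no end components and no earlier result on Markov
decision processes.
\end{abstract}

\section{Introduction}

\paragraph*{Expectation with guarantees.}
A controller that does well on average in a Markov decision process (MDP) can
still have very bad runs. Beyond worst-case synthesis~\cite{BFRR17} therefore
maximises the expected payoff only over strategies all of whose runs meet a
given threshold. Two relaxations ask that the threshold be met with
probability one~\cite{CR15}, or with probability at least~$p$~\cite{CKK17}.

\paragraph*{Window mean payoff.}
A long-run average does not say how soon a loss is made up. Window
objectives~\cite{CDRR15} impose a deadline: from every sufficiently late
position, the running average must reach the threshold within $\ell$ steps.
The \emph{fixed} window value of a run is the best threshold it meets for a
given~$\ell$. Its \emph{bounded} window value is the supremum over all~$\ell$.

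\paragraph*{Contributions.}
We reprove the main result of Gaba and Guha~\cite{GG25}, which is summarised
below. The MDP is finite, $\ell$ is given in unary, and the guarantee and the
expectation concern the same objective. The precise statements are
Theorems~\ref{thm:sure}, \ref{thm:prob}, \ref{thm:as} and~\ref{thm:bounded}.

\begin{center}
\begin{tabular}{llcc}
\hline
Guarantee & Strategies & Fixed window & Bounded window\\
\hline
sure & $\varepsilon$-optimal, deterministic & finite memory & finite memory\\
probabilistic & optimal, randomised & finite memory & finite memory\\
almost-sure & optimal, deterministic & memory $\le\ell$ & memoryless\\
\hline
\multicolumn{2}{l}{Complexity of all three problems} & $\PTIME$ & $\NPcoNP$\\
\hline
\end{tabular}
\end{center}

Let $g(v)$ be the payoff that the player can guarantee from $v$ when chance
is adversarial. At any moment she can ``stop'' and secure the value $g$ of
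the current vertex. We show that she can do no better than to choose where to
stop (Lemma~\ref{lem:recurrent}). Hence, for every strictly increasing~$h$,
maximising the expectation of $h(\text{payoff})$ is a stopping problem with
reward $h\circ g$, and needs no more memory than the two-player game
(Lemma~\ref{lem:main}). The three problems follow from this one statement.
\begin{enumerate}
\item For a sure guarantee $\alpha$, stay in $\{g\ge\alpha\}$, take $h(x)=x$,
  and stop after at most $N$ steps.
\item For a probabilistic guarantee, add a bonus $t\ge0$ for meeting the
  threshold, that is, take $h(x)=x+t\cdot\mathbf 1[x\ge\alpha]$, and
  optimise~$t$. A mixture of two deterministic strategies is optimal.
\item For an almost-sure guarantee, put $p=1$. One of the two strategies is
  then optimal on its own.
\end{enumerate}

For comparison, the proof in~\cite{GG25} builds two different auxiliary MDPs
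with classical mean payoff, and justifies both through maximal end components
(MECs). It relies on the MEC decomposition, the window values of
MECs~\cite{BGR19}, almost-sure winning strategies~\cite{BGR19,DGG24}, the
theory of expected mean payoff~\cite{Puterman94}, and the solution of
classical mean payoff with probabilistic and almost-sure
guarantees~\cite{CKK17}. We need none of these. Apart from textbook facts, we
use only two-player games and linear programming, both of which~\cite{GG25}
also uses. What we need about two-player window games is proved in full.

\paragraph*{Related work.}
The result of~\cite{GG25} reappears in the longer paper~\cite{GG26}; our
comparison of proofs refers to~\cite{GG25}. For the sure guarantee we keep
three ideas from there: pruning to the sure winning region, offering $g(v)$
as a final reward, and switching after $N$ steps. Yamauchi and
Tei~\cite{YT26} also use optimal stopping with a timeout, in their study of
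expected reward under sure constraints.

It is known that chance eventually acts like an adversary for finitary
objectives. This underlies the analysis of end components
in~\cite{BGR19,BDOR20}, the sure-almost-sure property
of~\cite{CHH09,DGG24}, and the P2S property of~\cite{GG26}.
Lemma~\ref{lem:recurrent} is a version of that principle for individual runs,
stated with the values of the whole game. Saving memory by reading the
threshold off the current vertex is akin to the use of value classes
in~\cite{DGGexp}.

The other tools are classical, and we prove the finite versions that we need.
Least excessive majorants come from optimal stopping and gambling
theory~\cite{Snell52,Dynkin63,DS65}. Treating one constraint by a multiplier
and two policies goes back to Beutler and Ross~\cite{BR85}. Implementing a
mixture by randomised moves is Kuhn's theorem~\cite{Kuhn53}; see~\cite{MR22}
for finite memory. Our contribution is the reduction of all three guarantees,
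for both objectives, to Lemma~\ref{lem:main}.

\paragraph*{Organisation.}
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the
problems. Section~\ref{sec:stopping} proves the reduction to stopping.
Sections~\ref{sec:fixed} and~\ref{sec:bounded} derive the theorems, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:games} proves a
known fact about two-player games.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Markov decision processes.}
An MDP $\M$ is a finite directed graph $(V,E)$ without dead ends, with $V$
partitioned into player vertices $\Vp$ and probabilistic vertices $\Vr$. Each
$v\in\Vr$ has a rational distribution $P(v,\cdot)$ whose support is the set
of successors of~$v$. Each edge has an integer payoff $w(v,u)$. We put
$W=\max|w|$ and let $p_{\min}$ be the least positive transition probability
(or $1$ if $\Vr=\emptyset$). The two kinds of vertices need not alternate.

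A \emph{run} is an infinite path $\pi=\pi(0)\pi(1)\cdots$. We write
$\pi(i,j)$ for its infix from position $i$ to position~$j$, and
$\MP(\pi(i,j))$ for the average payoff of the edges of that infix.

\paragraph*{Strategies.}
A \emph{strategy} $\sigma$ maps each finite path ending in $\Vp$ to a
distribution on the successors of its last vertex. It is
\emph{deterministic} if these distributions are point masses. Its
\emph{outcomes} are the runs in which every move of the player has positive
probability under~$\sigma$. Probability and expectation from $v$ are written
$\Pr^\sigma_v$ and $\Ex^\sigma_v$.

A strategy has \emph{memory at most $m$} if it is given by a Mealy machine
with $m$ states. The machine reads the run one vertex at a time. Its state
and the vertex read determine its next state and, at a player vertex, the
distribution played. In particular, memory updates are deterministic.
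\emph{Memoryless} means $m=1$.

\paragraph*{Window mean-payoff objectives.}
The fixed and the bounded window values of a run are
\[
\varphi_\ell(\pi)=\liminf_{i\to\infty}\ \max_{1\le j\le\ell}\MP(\pi(i,i+j)),
\qquad
\phiB(\pi)=\sup_{L\ge1}\varphi_L(\pi).
\]
These are the functions $\varphi_{\mathsf{FWMP}(\ell)}$ and
$\varphi_{\mathsf{BWMP}}$ of~\cite{GG25}. They are measurable, take values in
$[-W,W]$, and do not depend on finite prefixes. An \emph{open
$(L,\lambda)$-window} is a path of $L$ edges all of whose non-empty prefixes
have average below~$\lambda$. The maximum above takes finitely many values,
so
\begin{equation}\label{eq:open}
\varphi_L(\pi)\ge\lambda
\iff
\text{only finitely many positions of $\pi$ start an open $(L,\lambda)$-window.}
\end{equation}
Throughout the paper, $(\varphi,m)$ stands for either $(\varphi_\ell,\ell)$
or $(\phiB,1)$. \emph{Every lemma holds for both pairs.}

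\paragraph*{Two-player games.}
The \emph{sure value} of a vertex is
\[
g(v)=\sup_\sigma\ \inf\{\varphi(\pi):\pi\text{ is an outcome of $\sigma$ from }v\}.
\]
This is what the player can guarantee when an adversary controls~$\Vr$.
Deterministic strategies suffice here, since selecting one move from each
support only removes outcomes. Prefix independence gives
\begin{equation}\label{eq:stay}
\text{if all outcomes of $\sigma$ from $v$ have $\varphi\ge\lambda$,
then they visit only vertices with $g\ge\lambda$.}
\end{equation}

In the classical mean-payoff game, a run is worth
$\liminf_n\MP(\pi(0,n))$. This game has a value $\mu(v)$ at each vertex, and
each side has a deterministic memoryless strategy that is optimal from all
vertices~\cite{EM79,GKK88}. The next lemma is known and involves no
probabilities.

\begin{lemma}[Sure values~\cite{CDRR15,BGR19,DGG24}]\label{lem:games}
For every rational $\lambda$ there is a deterministic strategy $\tau_\lambda$
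with memory at most $m$ whose outcomes from all vertices with $g\ge\lambda$
satisfy $\varphi\ge\lambda$. The function $g$ is rational. For $\varphi_\ell$
with $\ell$ in unary it is computable in polynomial time, and for $\phiB$ it
equals~$\mu$.
\end{lemma}

\begin{proof}
The winning region of the game with objective $\varphi_\ell\ge\lambda$ is
computable in polynomial time, and one $\ell$-state machine wins from all of
it (Appendix~\ref{app:games}). The values of $\varphi_\ell$ are among the
finitely many fractions $a/b$ with $1\le b\le\ell$ and $|a|\le bW$. So this
region is $\{g\ge\lambda\}$, and $g(v)$ is found by a binary search on $a$
for each~$b$.

For $\phiB$, let $\tau$ be a memoryless optimal strategy in the mean-payoff
game. Every cycle reachable from $v$ under $\tau$ has average at least
$\mu(v)$. Erasing cycles from a path leaves fewer than $|V|$ edges. Hence
every infix of $L$ edges of an outcome has average at least
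$\mu(v)-2W|V|/L$, and the outcome has $\phiB\ge\mu(v)$. Conversely, if
$\varphi_L(\pi)\ge\lambda$, then a suffix of $\pi$ splits into blocks of at
most $L$ edges, each with average at least~$\lambda$. So $\phiB$ never
exceeds the classical mean payoff. Thus $g=\mu$, which is a cycle average,
and we take $\tau_\lambda=\tau$.
\end{proof}

\section{Problem definition}\label{sec:problem}

The input consists of an MDP, an initial vertex $v_0$, and rationals $\alpha$
and~$\beta$. The window length $\ell$, if there is one, is written in unary,
and all other numbers in binary. A strategy $\sigma$ is \emph{admissible} if
it provides the required guarantee.
\begin{itemize}
\item \textbf{Beyond worst-case ($\BWC$):} every outcome of $\sigma$ from
  $v_0$ has $\varphi\ge\alpha$.
\item \textbf{Beyond probability threshold ($\BPT$):}
  $\Pr^\sigma_{v_0}(\varphi\ge\alpha)\ge p$, for a further rational input
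  $p\in[0,1]$.
\item \textbf{Beyond almost-sure ($\BAS$):}
  $\Pr^\sigma_{v_0}(\varphi\ge\alpha)=1$.
\end{itemize}
The \emph{optimum} is the supremum of $\Ex^\sigma_{v_0}[\varphi]$ over
admissible $\sigma$, with $\sup\emptyset=-\infty$. Each problem asks whether
the optimum is at least~$\beta$. An admissible strategy is \emph{optimal} if
it attains the optimum, and \emph{$\varepsilon$-optimal} if it comes within
$\varepsilon$ of it.

\section{Expected window mean-payoff value as a stopping value}
\label{sec:stopping}

We first bound the payoff of a run by the sure values along it.

\begin{lemma}\label{lem:recurrent}
Under every strategy and from every vertex, almost surely
$\varphi(\pi)\le g(v)$ for all vertices $v$ that $\pi$ visits infinitely
often.
\end{lemma}

\begin{proof}
Fix a vertex $v$, a rational $\lambda>g(v)$, and a length $L$, where $L=\ell$
for $\varphi_\ell$ and $L$ is arbitrary for~$\phiB$. Below, ``open window''
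means open $(L,\lambda)$-window.

Since $\varphi\ge\varphi_L$ and $\lambda>g(v)$, by~\eqref{eq:open} every
deterministic strategy has an outcome from $v$ that contains an open window.
There is a single $n$ such that this window can always be found within the
first $n$ steps. Otherwise the finite-horizon deterministic strategies that
avoid open windows would form an infinite, finitely branching tree under
restriction, and K\H{o}nig's lemma would give a strategy that avoids them
forever. So every deterministic strategy produces an open window from $v$
within $n$ steps with probability at least $\delta=p_{\min}^{\,n}$. The same
holds for a randomised strategy, because its finitely many random choices for
these $n$ steps can be drawn in advance.

Now fix any strategy and initial vertex, and let $A_k$ be the event that no
open window starts at position $k$ or later. Whenever $i\ge k$ and
$\pi(i)=v$, we have $\Pr(A_k\mid\pi(0,i))\le1-\delta$. By L\'evy's zero--one
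law~\cite[Chapter~14]{Williams91}, $\Pr(A_k\mid\pi(0,i))$ tends almost surely
to the indicator of $A_k$ as $i\to\infty$. Hence almost every run in
$\bigcup_kA_k=\{\varphi_L\ge\lambda\}$ visits $v$ only finitely often. There
are countably many triples $(v,\lambda,L)$, so the lemma follows.
\end{proof}

\paragraph*{Excessive functions.}
Call $U\colon V\to\R$ \emph{excessive} if it satisfies the linear
inequalities
\begin{equation}\label{eq:excessive}
U(v)\ge U(u)\quad\bigl(v\in\Vp,\ (v,u)\in E\bigr),
\qquad
U(v)\ge\sum_uP(v,u)\,U(u)\quad(v\in\Vr).
\end{equation}
Then $\Ex^\sigma_v[U(\pi(n))]\le U(v)$ for all $\sigma$ and~$n$. Given
$r\colon V\to\R$, let $r^*$ be the pointwise infimum of all excessive
$U\ge r$; the constant $\max r$ is one such~$U$. Taking infima
in~\eqref{eq:excessive} shows that $r^*$ is the least excessive function
above~$r$. The \emph{stopping set} is $S=\{v:r^*(v)=r(v)\}$.

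\begin{lemma}\label{lem:stop}
There is a deterministic memoryless strategy $\rho$ that reaches $S$ almost
surely from every vertex, and under which a step from any $v\notin S$
preserves $r^*$ in expectation.
\end{lemma}

\begin{proof}
At $v\in\Vr\setminus S$, the function $r^*$ satisfies~\eqref{eq:excessive}
with equality, for otherwise $r^*(v)$ could be lowered. Call an edge $(v,u)$
\emph{tight} if $v\in\Vr$ or $r^*(u)=r^*(v)$. Let $Z$ be the set of vertices
with no tight path to~$S$. Then $r^*>r$ on $Z$, and no tight edge leaves~$Z$.
Lower $r^*$ on $Z$ by a small constant. An inequality at $v\notin Z$ can only
become easier, and an inequality at $v\in Z$ either has both sides lowered
equally or was strict. The result is thus still excessive and above~$r$, so
$Z=\emptyset$ by minimality.

Let $\rho$ take the first edge of a shortest tight path to~$S$. From every
vertex, $S$ is then reached within $|V|$ steps with probability at least
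$p_{\min}^{|V|}$, and so it is reached almost surely.
\end{proof}

\begin{lemma}[Reduction to stopping]\label{lem:main}
Let $h\colon\R\to\R$ be strictly increasing and let $r=h\circ g$. For every
vertex~$v$,
\[
\max_\sigma\ \Ex^\sigma_v[h(\varphi)]=r^*(v).
\]
The maximum is attained by a deterministic strategy $\sigma_h$ with memory at
most~$m$, which also satisfies
$\lim_n\Ex^{\sigma_h}_v[r(\pi(n))]=r^*(v)$.
\end{lemma}

\begin{proof}
All random variables below are bounded. For any $\sigma$,
Lemma~\ref{lem:recurrent}, Fatou's lemma and excessivity give
\[
\Ex^\sigma_v[h(\varphi)]
\le\Ex^\sigma_v\bigl[\liminf_n r(\pi(n))\bigr]
\le\liminf_n\Ex^\sigma_v[r^*(\pi(n))]
\le r^*(v).
\]

To attain the bound, let $\sigma_h$ follow $\rho$ until the first vertex
$s\in S$, and then start $\tau_{g(s)}$. Put $\lambda=g(s)$. We claim that
from then on the run stays in $S_\lambda=\{u\in S:g(u)=\lambda\}$. Suppose
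that it is at $u\in S_\lambda$. By~\eqref{eq:stay}, every possible next
vertex $u'$ satisfies
\[
r^*(u')\ge r(u')\ge h(\lambda)=r^*(u).
\]
If $u\in\Vr$, this covers all successors of~$u$. So for either kind of
vertex, \eqref{eq:excessive} forces equality throughout. As $h$ is injective,
$u'\in S_\lambda$, which proves the claim.

Consequently $\sigma_h$ need not remember whether it has stopped, or where.
Give the machines $\tau_\lambda$ the same $m$ states and the same initial
state. On reading $u\notin S$, keep the state and play as~$\rho$. On reading
$u\in S$, update and play as $\tau_{g(u)}$. By the claim, this $m$-state
machine implements~$\sigma_h$.

By Lemma~\ref{lem:stop} and the claim,
$\Ex^{\sigma_h}_v[r^*(\pi(n))]=r^*(v)$ for all~$n$. Almost surely $S$ is
reached, after which $r^*(\pi(n))=r(\pi(n))=r(s)\le h(\varphi(\pi))$. Bounded
convergence now gives
\[
r^*(v)=\Ex^{\sigma_h}_v[r(s)]=\lim_n\Ex^{\sigma_h}_v[r(\pi(n))]
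\le\Ex^{\sigma_h}_v[h(\varphi)].\qedhere
\]
\end{proof}

\section{Expected fixed window mean-payoff value under guarantees}
\label{sec:fixed}

We now express each optimum as the value of a linear program whose
coefficients come from $P$, $g$ and~$p$. The two lemmas of this section hold
for both objectives. Only the cost of computing $g$ is specific to fixed
windows.

\subsection{Sure guarantee}

If $g(v_0)<\alpha$, then no strategy is admissible. Otherwise let
$R=\{g\ge\alpha\}$. By~\eqref{eq:stay}, the outcomes of $\tau_{g(v)}$ from
any $v\in R$ stay in~$R$. Hence $R$ contains a successor of each of its
player vertices and all successors of its probabilistic vertices, and the MDP
$\M_R$ that it induces has the same sure values as~$\M$.

\begin{lemma}\label{lem:sure}
If $g(v_0)\ge\alpha$, then the $\BWC$ optimum is the value of the program
\begin{equation}\label{eq:lp-sure}
\text{minimise }U(v_0)\quad\text{subject to}\quad
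U\text{ excessive in }\M_R,\quad U\ge g\text{ on }R.
\end{equation}
For every $\varepsilon>0$, some deterministic finite-memory strategy is
$\varepsilon$-optimal.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:main} in $\M_R$ with $h(x)=x$. The program has value
$g^*(v_0)$. By~\eqref{eq:stay} an admissible strategy never leaves $R$, so
its expectation is at most $g^*(v_0)$.

Conversely, play $\sigma_h$ for $N$ steps and then start $\tau_{g(\pi(N))}$.
This strategy is deterministic and has finite memory. Every outcome has
$\varphi\ge g(\pi(N))\ge\alpha$. So the strategy is admissible, and its
expectation is at least $\Ex^{\sigma_h}_{v_0}[g(\pi(N))]$, which tends to
$g^*(v_0)$ as $N\to\infty$.
\end{proof}

\paragraph*{Running time.}
For $\varphi_\ell$ we compute $g$ by Lemma~\ref{lem:games}, and linear
programs are solvable in polynomial time~\cite{Khachiyan80}. This proves the
first theorem.

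\begin{theorem}\label{thm:sure}
For $\varphi_\ell$ with $\ell$ in unary, the $\BWC$ problem is in $\PTIME$.
If an admissible strategy exists, then for every $\varepsilon>0$ there is an
$\varepsilon$-optimal deterministic finite-memory strategy.
\end{theorem}

\subsection{Probabilistic guarantee}

Write $e(\sigma)=\Ex^\sigma_{v_0}[\varphi]$ and
$q(\sigma)=\Pr^\sigma_{v_0}(\varphi\ge\alpha)$. The following variant of an
example in~\cite{GG25} shows that both randomisation and memory can be
necessary, for either objective.

\begin{example}\label{ex:random}
At $v_0$ the player may go round a cycle with payoffs $0$ back to $v_0$, or
leave for a fair coin toss. The toss leads to one of two absorbing cycles,
with constant payoffs $-1$ and~$3$. Let $\alpha=0$, $p=3/4$ and $\beta=1/2$.
If $\sigma$ eventually leaves with probability $x$, then $e(\sigma)=x$ and
$q(\sigma)=1-x/2$. Both requirements hold exactly when $x=1/2$, whereas a
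deterministic or memoryless strategy has $x\in\{0,1\}$.
\end{example}

We attach a multiplier $t$ to the guarantee, and consider the following
linear program in the variables $t$ and $(U(v))_{v\in V}$:
\begin{equation}\label{eq:lp-prob}
\begin{aligned}
&\text{minimise}&&U(v_0)-pt\\
&\text{subject to}&&t\ge0,\quad U\text{ excessive},\quad
U(v)\ge g(v)+t\cdot\mathbf 1[g(v)\ge\alpha]\ \text{ for all }v\in V.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:prob}
The $\BPT$ optimum is the value of~\eqref{eq:lp-prob}, which may be
$-\infty$. If it is finite, then it is attained by a finite-memory strategy.
If moreover $p=1$, then it is attained by a deterministic strategy with
memory at most~$m$.
\end{lemma}

\begin{proof}
For $t\ge0$ let $h_t(x)=x+t\cdot\mathbf 1[x\ge\alpha]$, and let $f(t)$ be the
minimum in~\eqref{eq:lp-prob} with $t$ held fixed. By Lemma~\ref{lem:main},
\[
f(t)=(h_t\circ g)^*(v_0)-pt=\max_\sigma\Lambda_\sigma(t),
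\qquad\text{where }\Lambda_\sigma(t)=e(\sigma)+t\,(q(\sigma)-p).
\]
The maximum is always attained in the finite set $\Sigma$ of deterministic
strategies with memory at most~$m$. So $f$ is the maximum of finitely many
affine functions.

An admissible $\sigma$ has $e(\sigma)\le\Lambda_\sigma(t)\le f(t)$ for all
$t\ge0$. Thus the optimum is at most $\inf f$, and we are done if
$\inf f=-\infty$. Otherwise $f$ has a minimum, say at~$t_0$, and we need an
admissible strategy with expectation $f(t_0)$.

Choose $\sigma_+\in\Sigma$ such that $\Lambda_{\sigma_+}=f$ on an interval
$[t_0,t_0+\eta]$ with $\eta>0$. The slope there is non-negative, so
$q(\sigma_+)\ge p$. If $t_0=0$ or $q(\sigma_+)=p$, then $e(\sigma_+)=f(t_0)$
and $\sigma_+$ is optimal. This is always the case when $p=1$.

In the remaining case $t_0>0$, and we also choose $\sigma_-\in\Sigma$ such
that $\Lambda_{\sigma_-}=f$ on an interval ending at~$t_0$. Then
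$q(\sigma_-)\le p$, so $x\,q(\sigma_+)+(1-x)\,q(\sigma_-)=p$ for some
$x\in[0,1]$. Under the mixture
$x\Pr^{\sigma_+}_{v_0}+(1-x)\Pr^{\sigma_-}_{v_0}$, the threshold is met with
probability exactly~$p$. The expectation is therefore
$x\Lambda_{\sigma_+}(t_0)+(1-x)\Lambda_{\sigma_-}(t_0)=f(t_0)$.

It remains to implement the mixture by a finite Mealy machine. Run the
machines of $\sigma_+$ and $\sigma_-$ side by side, and play their common
move while they agree. At the first disagreement, store the move of
$\sigma_+$, play it with probability~$x$, and otherwise play the move
of~$\sigma_-$. The next vertex shows which move was drawn; follow the
corresponding strategy from then on. Up to the first disagreement, a finite
path has the same probability under all three strategies. Beyond it, the path
is consistent with at most one of $\sigma_+$ and $\sigma_-$, and its
probability under that strategy is multiplied by $x$ or $1-x$ respectively.
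So the run is distributed according to the mixture.
\end{proof}

\paragraph*{Running time.}
As before, we compute $g$ and solve one linear program.

\begin{theorem}\label{thm:prob}
For $\varphi_\ell$ with $\ell$ in unary, the $\BPT$ problem is in $\PTIME$.
If an admissible strategy exists, then there is an optimal randomised
finite-memory strategy.
\end{theorem}

\begin{remark}
Given $g$ and the machines $\tau_\lambda$, this strategy can be built in
polynomial time, with $x$ rational. Under $\sigma_{h_t}$ we have
$\varphi=g(s)$ almost surely, by Lemma~\ref{lem:recurrent} and the proof of
Lemma~\ref{lem:main}. So $e(\sigma_{h_t})$ and $q(\sigma_{h_t})$ are computed
from the probabilities with which $\rho$ enters $S$ at each vertex. These
solve a linear system with coefficients from~$P$, and have polynomial bit
size independently of~$t$. Hence the breakpoints of $f$ have polynomial bit
size too. Take $t_0$ from an optimal solution of~\eqref{eq:lp-prob}, and
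$\eta>0$ of polynomial bit size, smaller than the distance from $t_0$ to any
other breakpoint (counting $0$ as one). Then $\sigma_{h_{t_0+\eta}}$ serves
as $\sigma_+$ and, if $t_0>0$, $\sigma_{h_{t_0-\eta}}$ serves as~$\sigma_-$.
\end{remark}

\subsection{Almost-sure guarantee}

This is the case $p=1$ of Lemma~\ref{lem:prob}, which already gives the bound
on memory.

\begin{theorem}\label{thm:as}
For $\varphi_\ell$ with $\ell$ in unary, the $\BAS$ problem is in $\PTIME$.
If an admissible strategy exists, then there is an optimal deterministic
strategy with memory at most~$\ell$.
\end{theorem}

\section{Expected bounded window mean-payoff value under guarantees}
\label{sec:bounded}

Lemmas~\ref{lem:sure} and~\ref{lem:prob} apply to $\phiB$, with $m=1$ and
$g=\mu$. They decide all three problems in polynomial time once $\mu$ is
known, so it remains to certify~$\mu$.

Guess a deterministic memoryless strategy for each side of the mean-payoff
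game. With the player's strategy fixed, the least average of a cycle
reachable from $v$ is a lower bound on $\mu(v)$. With the adversary's
strategy fixed, the greatest such average is an upper bound. Both are
computable in polynomial time~\cite{Karp78}. Continue only if they agree at
every vertex. A pair of optimal strategies passes this test, and every pair
that passes it yields~$\mu$. Positive and negative answers therefore both
have polynomial certificates.

\begin{theorem}\label{thm:bounded}
For $\phiB$, the $\BWC$, $\BPT$ and $\BAS$ problems are in $\NPcoNP$.
Whenever an admissible strategy exists, there is
\begin{itemize}
\item[(i)] for $\BWC$ and every $\varepsilon>0$, an $\varepsilon$-optimal
  deterministic finite-memory strategy;
\item[(ii)] for $\BPT$, an optimal randomised finite-memory strategy;
\item[(iii)] for $\BAS$, an optimal deterministic memoryless strategy.
\end{itemize}
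\end{theorem}

Nondeterminism is used only to obtain~$\mu$. A polynomial-time algorithm for
mean-payoff games has recently been announced by OpenAI and refined
in~\cite{Comin26}. Given such an algorithm, the three problems are in
$\PTIME$, as already observed in~\cite[Remark~1.1]{GG26}. Our proofs do not
depend on it.

\section{Conclusion}\label{sec:conclusion}

For both window objectives, expectation under each of the three guarantees
reduces to a stopping problem whose rewards come from the sure values. The
structure of windows enters only through Lemmas~\ref{lem:games}
and~\ref{lem:recurrent}. The second of these fails for classical mean payoff:
independent fair payoffs $\pm1$ have mean $0$ almost surely, but sure
value~$-1$. It would be interesting to know which other bounded
prefix-independent objectives satisfy it.

\appendix
\section{Two-player fixed window games}\label{app:games}

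We prove the fact used in Lemma~\ref{lem:games}: \emph{for rational $\lambda$
and $\ell$ in unary, the set of vertices from which the player surely ensures
$\varphi_\ell\ge\lambda$ is computable in polynomial time, and one
deterministic $\ell$-state machine wins from all of them.} The algorithm is a
variant of the one in~\cite{CDRR15}, and the memory bound is due
to~\cite[Theorem~4.4]{DGG24}. Subtract $\lambda$ from all payoffs, so that
the threshold is~$0$.

\paragraph*{Algorithm.}
Given $Y\subseteq X\subseteq V$, define tables $b_i$ on $X\setminus Y$ and
$c_i$ on $V$, for $0\le i\le\ell$, by $b_0=-\infty$ and
\[
c_i(u)=
\begin{cases}
+\infty & u\in Y,\\
\max\{0,b_i(u)\} & u\in X\setminus Y,\\
-\infty & u\notin X,
\end{cases}
\qquad
b_{i+1}(v)=\operatorname*{opt}_{(v,u)\in E}\bigl(w(v,u)+c_i(u)\bigr),
\]
where $\operatorname{opt}$ is $\max$ on $\Vp$ and $\min$ on~$\Vr$. For a
given $Y$, start from $X=V$. In each round, delete from $X$ all
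$v\in X\setminus Y$ with $b_\ell(v)<0$ and recompute the tables. Let
$D(Y)\supseteq Y$ be the set at which this stops. The sets $Y_0=\emptyset$
and $Y_{k+1}=D(Y_k)$ increase to a set $Y_\infty=D(Y_\infty)$. The tables are
computed $O(|V|^2)$ times, so the running time is polynomial.

\paragraph*{The player loses outside $Y_\infty$.}
Each $v\notin Y_\infty$ is deleted in some round of the computation of
$D(Y_\infty)$. Using the tables of that round, let the adversary choose edges
attaining $b_\ell,b_{\ell-1},\dots,b_1$ in the successive steps from~$v$.
Suppose that the run is at $u\in X\setminus Y_\infty$ with $i\ge1$ steps
left, and that the payoff $z$ collected since $v$ satisfies $z+b_i(u)<0$, as
it does initially. The next vertex $u'$ and total $z'$ then satisfy
$z'+c_{i-1}(u')<0$. So $u'\notin Y_\infty$, and either $u'$ was deleted in an
earlier round, or $z'<0$ and $z'+b_{i-1}(u')<0$.

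Thus, staying outside $Y_\infty$, the run reaches a vertex deleted earlier or
completes an open $(\ell,0)$-window. The adversary then starts again from the
current vertex. The first alternative occurs at most $|V|$ times in a row, so
there are infinitely many open windows.

\paragraph*{The player wins inside $Y_\infty$.}
At $v\in Y_{k+1}\setminus Y_k$ use the tables for $(X,Y)=(Y_{k+1},Y_k)$, in
which $b_\ell(v)\ge0$. The machine has states $0,\dots,\ell-1$ and starts
in~$0$. On reading $v$ in state~$i$, it puts $j=i$ if $b_i(v)\ge0$, and
otherwise \emph{resets} to $j=\ell$. Note that $j\ge1$. It moves to state
$j-1$ and, if $v\in\Vp$, chooses an edge attaining $b_j(v)$. For either kind
of vertex, the next vertex $u$ satisfies
\[
w(v,u)+c_{j-1}(u)\ge b_j(v)\ge0.
\]
In particular $u\in Y_{k+1}$, so the index $k$ never increases and is
eventually constant. From then on, $c_{j-1}(u)$ equals $0$ if the machine
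resets at $u$, and equals $b_{j-1}(u)$ otherwise. The next reset after $v$
comes within $j\le\ell$ steps. By backward induction from that reset, the
total payoff from $v$ up to it is at least $b_j(v)\ge0$. Hence only finitely
many positions start an open $(\ell,0)$-window. \qed

\end{document}
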